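# Component-wise approximate Bayesian computation recovers high-dimensional posterior distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABC-Gibbs updates one parameter at a time by comparing low-dimensional summaries of observed and simulated data. Its conditionals are usually incompatible, which leaves the inferential meaning of its limit unclear. We study the random-scan version. Its limit equals the posterior only when every summary is conditionally sufficient. Nevertheless, in regular models with $n$ observations and $d$ parameters, $k$ conditional moments per component bring the limit within Kullback–Leibler divergence $O(d/n^k)$ of the posterior given the full data. One scalar per component is thus enough when $d=o(n)$, and this range is sharp for these summaries. For strongly log-concave posteriors, accuracy $O(d/n)$ is reached with approximate summaries and polynomially many simulations. By contrast, once $d$ exceeds a multiple of $n^{1/2}$, summaries that do not depend on the current parameter may need of order $d^2$ bits.

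## 1. Introduction

Approximate Bayesian computation (ABC) replaces evaluations of the likelihood with comparisons between summaries of observed and simulated data (Tavaré et al., 1997; Beaumont et al., 2002). The usual advice is to take one summary per parameter, ideally its posterior mean (Fearnhead & Prangle, 2012). Large-sample theory supports this choice when the number $d$ of parameters is fixed (Frazier et al., 2018; Li & Fearnhead, 2018), but the cost of matching $d$ summaries at once is exponential in $d$.

Clarté et al. (2021) proposed ABC-Gibbs to avoid this cost. Each component is updated by an ABC step with its own small summary, which may depend on the other components. They proved convergence under a uniform total variation condition and identified the limit in cases where the conditionals are compatible. They left open what the limit means for inference in general. The claim that the method overcomes the curse of dimensionality rests on the answer, since $d$ small errors could add up to a large one.

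Earlier work does not settle this question. Kousathanas et al. (2016) assume conditionally sufficient statistics, which rarely exist outside exponential families. Rodrigues et al. (2020) fit the conditionals by regression and meet the same incompatibility. Kolassa (1999), Takabatake & Akaho (2021) and Lin et al. (2026) bound the error of a Gibbs sampler in terms of the errors of its conditionals, but they do not consider the error caused by summarizing the data. We know of no result showing that ABC-Gibbs with insufficient summaries approaches the joint posterior as $d$ grows.

For the random-scan algorithm and $n$ observations, we show the following.

i) The limit is the posterior if and only if every summary is conditionally sufficient.

ii) In regular models, with $k$ conditional moments as summaries, the limit is within divergence $O(d/n^k)$ of the posterior given the full data.

iii) For $k=1$ and strongly log-concave posteriors, this accuracy is reached from the prior with polynomially many simulations.

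iv) No method based on $o(d^2/\log n)$ fixed summaries, each recorded to $O(\log n)$ digits, can achieve this in general when $n^{1/2}\ll d\ll n$, whatever its simulation budget.

These are Theorems 1 to 4, and the second is the main result. Its range extends beyond that of the Laplace approximation, which generally requires $d^2=o(n)$ (Katsevich, 2023). Together with the fourth, it shows that ABC-Gibbs can be more accurate than vanilla ABC run with $d$ summaries and unlimited computing power.

The reason can be seen in the observed information matrix. It has of order $d^2$ entries, each with fluctuations of size $n^{-1/2}$ after division by $n$, and a summary of dimension $d$ discards these fluctuations. The conditional mean of one component, viewed as a function of the others, retains a whole row of the matrix up to scale. Only $d$ fluctuations are then lost. The proofs do not use this heuristic, and are given in the Supplementary Material.

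## 2. Gibbs sampling with summary statistics

### 2.1. Setting and algorithm

The parameter $\theta=(\theta_1,\dots,\theta_d)$ lies in a product $\Theta$ of open intervals, and the data $x$ lie in a standard Borel space. The prior density $\pi(\theta)$ and the likelihood $f(x\mid\theta)$ are positive. We write $\pi_x$ for the posterior, $\theta_{-j}$ for $\theta$ without its $j$th component, and $p_j(\cdot\mid x,\theta_{-j})$ for the $j$th full conditional of $\pi_x$.

Unless stated otherwise, $E$ and $\mathrm{pr}$ refer to the prior predictive law $\pi(\theta)f(x\mid\theta)$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$, and $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$.

Algorithm 1 is the sampler of Clarté et al. (2021), with the component chosen at random instead of in turn.

> **Algorithm 1.** Random-scan ABC-Gibbs.
>
> *Input:* data $x$, starting point $\theta$, summaries $s_j(x,\theta_{-j})$, tolerance $\varepsilon$.
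>
> At each iteration:
> 1. Draw $j$ uniformly from $\{1,\dots,d\}$.
> 2. Draw $\tilde\theta_j\sim\pi(\cdot\mid\theta_{-j})$ and $\tilde x\sim f(\cdot\mid\tilde\theta_j,\theta_{-j})$ until $\|s_j(\tilde x,\theta_{-j})-s_j(x,\theta_{-j})\|_\infty\le\varepsilon$.
> 3. Replace $\theta_j$ with $\tilde\theta_j$.

For $\varepsilon=0$, the second step means drawing $(\tilde\theta_j,\tilde x)$ conditionally on the observed value of $s_j$. We denote by $q_j(\cdot\mid x,\theta_{-j})$ a positive version of the density of the new component, and by $\nu_\varepsilon$ the stationary distribution when it exists and is unique.

### 2.2. When the limit is exact

Call $s_j$ conditionally sufficient if $q_j=p_j$ almost surely at $\varepsilon=0$. If all summaries have this property, Algorithm 1 is an exact Gibbs sampler. One could hope for exactness under weaker conditions, since the information missing from one summary may be present in another. This never happens.

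**Theorem 1.** *Assume that the mutual information between $\theta$ and $x$ is finite, and let $\varepsilon=0$. Then $\pi_x$ is stationary for Algorithm 1 for almost every $x$ if and only if every $s_j$ is conditionally sufficient.*

If all the summaries depend on $x$ through a statistic $S$, the theorem applies with $S$ in place of $x$. It then says exactly when ABC-Gibbs and vanilla ABC based on $S$ have the same zero-tolerance limit.

The random scan is needed here. Take a uniform prior on $(0,1)^2$ and $x=\theta+\xi$ modulo one, where $\xi$ has a positive continuous density on the torus and dependent components. With $s_1=x_1$ and $s_2=x$, the first update draws $\theta_1$ from its marginal posterior and the second is exact. One ordered sweep therefore returns a posterior draw, although $s_1$ is not conditionally sufficient.

## 3. The limiting distribution in high dimension

Since exactness is exceptional, the useful question is the size of the error. Fix $k\ge1$, let
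$$m_j(x,\theta_{-j})=E(\theta_j\mid x,\theta_{-j}),$$
and take as summary the mean and the central moments of orders $2$ to $k$:
$$s_j=\big(m_j,\;E\{(\theta_j-m_j)^2\mid x,\theta_{-j}\},\dots,E\{(\theta_j-m_j)^k\mid x,\theta_{-j}\}\big).\tag{1}$$
For $k=1$ this is the choice of Fearnhead & Prangle (2012), applied to each conditional. These summaries are regression functions under the prior predictive, so they can be estimated from simulations. Section 4 allows for estimation error.

Let $B\ge1$ and $n\ge2$. From now on, $c$ and $C$ are positive constants that depend only on $B$ and $k$ and may change from line to line.

**Condition 1.** The likelihood is $f(x\mid\theta)=\prod_{i=1}^nf_i(x_i\mid\theta)$, with $|\partial^r\log f_i/\partial\theta_j^r|\le B$ everywhere, for all $i$, $j$ and $2\le r\le k+2$.

**Condition 2.** For each component on which the likelihood depends, and all $x$ and $\theta_{-j}$,
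$$E(|\theta_j-m_j|^{2k+4}\mid x,\theta_{-j})\le(B/n)^{k+2}.$$

**Condition 3.** There are $\kappa\ge1$ and a set $G$ of datasets such that, for $x\in G$ and every distribution $\mu$ on $\Theta$, the marginals of $\theta_{-j}$ satisfy
$$\frac1d\sum_{j=1}^d\mathrm{KL}(\mu_{-j}\,\|\,\pi_{x,-j})\le\Big(1-\frac1{\kappa d}\Big)\mathrm{KL}(\mu\,\|\,\pi_x).$$

The first two conditions involve one coordinate at a time and no mixed derivatives. The third, known as approximate tensorization of entropy, concerns only the true posterior. It implies that the exact Gibbs sampler reduces the divergence by a constant factor every $\kappa d$ updates.

Ascolani et al. (2024) proved the inequality in Condition 3 for any density $e^{-U}$ on $\mathbb R^d$ such that, for some positive $L_1,\dots,L_d$,
$$\partial^2U/\partial\theta_j^2\le L_j\quad(j=1,\dots,d),\qquad\nabla^2U\succeq\kappa^{-1}\mathrm{diag}(L_1,\dots,L_d).\tag{2}$$
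In Sections 5 and 6, this gives a value of $\kappa$ free of $n$ and $d$.

**Theorem 2.** *Assume Conditions 1–3 and $\kappa d\le cn^k$, and run Algorithm 1 with the summaries (1) and $\varepsilon=0$. For almost every $x\in G$, the chain has a unique stationary distribution $\nu_0$, to which it converges in total variation from any initial density. Moreover,*
$$E\{\mathbf 1_G\,\mathrm{KL}(\nu_0\,\|\,\pi_x)\}\le C\,\frac{\kappa d}{n^k}.$$
*If also $\Theta=\mathbb R^d$ and $|\partial^2\log\pi/\partial\theta_j^2|\le B$ for all $j$, the same conclusions hold for $\nu_\varepsilon$ whenever $\varepsilon\le n^{-k-1}$.*

By Pinsker's inequality, the expected total variation error on $G$ is at most $C(\kappa d/n^k)^{1/2}$. This bound concerns the joint law of all $d$ components given the full data, and no compatibility is assumed. In particular, a region with mass $1-\alpha$ under $\nu_0$ covers $\theta$ with prior predictive probability within $C(\kappa d/n^k)^{1/2}+\mathrm{pr}(G^c)$ of $1-\alpha$.

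For a single parameter, the idea that each further statistic recovers another order of information goes back to Fisher (1925); see also Efron (1975). The additional difficulty here is that an ABC step is accurate only when the data look typical under the current $\theta_{-j}$, and the chain could settle where they do not. We exclude this by bounding an exponential moment of the error of each step.

The proof also gives a finite-time statement for a deterministic scan, without Condition 3. Start the exact Gibbs sampler and ABC-Gibbs from $\pi_x$. By the chain rule and (7) below, the expected divergence of the exact path law from the approximate one over $T$ updates is at most $CT/n^k$.

## 4. Component-wise approximate Bayesian computation: finite reference tables

### 4.1. Algorithm and theory

In their experiments, Clarté et al. (2021) simulate a small reference table at each update and keep its closest entry. We analyse this scheme with scalar summaries $s_j$ that approximate $m_j$. We add the regression adjustment of Beaumont et al. (2002), with slope one because $E(\theta_j\mid m_j,\theta_{-j})=m_j$.

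> **Algorithm 2.** ABC-Gibbs with reference tables of size $N$.
>
> At each iteration:
> 1. Draw $j$ uniformly from $\{1,\dots,d\}$.
> 2. Draw $N$ independent pairs from $\pi(\tilde\theta_j\mid\theta_{-j})f(\tilde x\mid\tilde\theta_j,\theta_{-j})$.
> 3. Keep the pair minimizing $|s_j(\tilde x,\theta_{-j})-s_j(x,\theta_{-j})|$, breaking ties uniformly.
> 4. Replace $\theta_j$ with $\tilde\theta_j+s_j(x,\theta_{-j})-s_j(\tilde x,\theta_{-j})$.

**Condition 4.** The space is $\Theta=\mathbb R^d$ and the prior is a product of densities $\pi_j$ with $0\le-(\log\pi_j)''\le B$. For all $j$, we have $-\partial^2\log f/\partial\theta_j^2\ge n/B$ everywhere. There are $b\ge e^{-n}$ and a set $G$ such that, for $x\in G$,
$$-\nabla^2\log\pi_x\succeq(n/B)I,\qquad\pi_j(t)\ge b\ \text{ whenever }|t-E(\theta_j\mid x)|\le1.$$

**Theorem 3.** *Assume Condition 1 with $k=1$, and Condition 4. Suppose that*
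$$E\exp\{(s_j-m_j)^2/\eta^2\}\le2\qquad(j=1,\dots,d),$$
*where $d(n^{-1}+n\eta^2)\le c$, and let $N\ge Cb^{-1}n^{1/2}\log n$. Then the law $\mu_T$ of Algorithm 2 after $T$ iterations satisfies*
$$E\{\mathbf 1_G\,\mathrm{KL}(\mu_T\,\|\,\pi_x)\}\le e^{-cT/d}\,E\{\mathbf 1_G\,\mathrm{KL}(\mu_0\,\|\,\pi_x)\}+Cd\Big(\frac1n+n\eta^2\Big).$$

The error of the summaries is measured only under the prior predictive, where they would be trained. Its effect vanishes if $\eta=o\{(nd)^{-1/2}\}$. Conditional modes, and conditional means rounded to multiples of $1/n$, have $\eta\le C/n$ and keep the rate $d/n$.

### 4.2. Comparison of costs with vanilla ABC

Take a standard normal prior and start the chain from it. The initial divergence in Theorem 3 is then at most $Cnd^2$; see Section 8.4. Hence $T=Cd\log n$ iterations suffice.

The posterior means are sub-Gaussian with variance proxy one. Except with probability $\delta$, they are all at most $\{2\log(2d/\delta)\}^{1/2}$ in absolute value, so we may take $1/b=(d/\delta)^{1+o(1)}$. For fixed $\delta$ and growing $d$, the number of simulated datasets, including burn-in, is
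$$TN=d^{2+o(1)}\,n^{1/2}\log^2n.$$

Now consider any method that returns one of $M$ draws from the prior. Its output law is at most $M\pi$. For $x\in G$, the posterior gives mass at least $3/4$ to a ball of radius $2(Bd/n)^{1/2}$, whose prior mass is at most $(C/n)^{d/2}$. A total variation error below $1/2$ therefore requires $M\ge(n/C)^{d/2}/4$.

## 5. Application: hierarchical models

Consider a model of the type that motivated ABC-Gibbs, with
$$\alpha\sim\mathcal N(0,1),\qquad\mu_j\mid\alpha\sim\mathcal N(\alpha,1)\qquad(j=1,\dots,D),$$
and $n$ independent observations in each of the $D$ groups. Suppose that the log density of an observation has second derivative in $\mu_j$ between $-B$ and $-1/B$, and derivatives of orders $3$ to $k+2$ bounded by $B$.

Let $x_i$ collect the $i$th observation of every group. Conditions 1 and 2 hold, the latter with a larger constant, and the update of $\alpha$ is exact. The Hessian of $-\log\pi_x$, evaluated on a vector $(a,u_1,\dots,u_D)$, is at least
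$$a^2+\sum_j(u_j-a)^2+\frac nB\sum_ju_j^2\;\ge\;\frac1{5B^2}\Big\{(D+1)a^2+(nB+1)\sum_ju_j^2\Big\},$$
because $a^2\le2(u_j-a)^2+2u_j^2$. Thus (2) holds with $\kappa=5B^2$ for every dataset. By Theorem 2, $k$ summaries per group recover the joint posterior whenever $D=o(n^k)$. Any polynomial number of groups can be handled with a bounded number of summaries in each.

For $k=1$, the rate cannot be improved, even with independent groups.

**Proposition 1.** *Independently over $j=1,\dots,d$, let $\theta_j\sim\mathcal N(0,1)$ and observe $n$ conditionally independent pairs $(v_{ij},y_{ij})$, with $v_{ij}$ uniform on $\{1,2\}$ and $y_{ij}\sim\mathcal N(\theta_j,1/v_{ij})$. Conditions 1–3 hold with $k=1$, absolute constants, and $G$ the whole sample space. With $s_j=m_j$,*
$$E\,\mathrm{KL}(\nu_0\,\|\,\pi_x)\ge cd/n,\qquad E\|\nu_0-\pi_x\|_{TV}\ge1-e^{-cd/n}.$$

## 6. A regression example with full dependence

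Let $\theta\sim\mathcal N(0,I_d)$ and $x_i=(z_i,y_i)$, where
$$y_i=z_i^{\mathrm T}\theta+\xi_i\qquad(i=1,\dots,n).\tag{3}$$
The $z_i$ are uniform on $\{-1,1\}^d$ and the $\xi_i$ have density $e^{-\rho}$, all independently. Assume that $\rho''$ is bounded below by a positive constant and that the derivatives of $\rho$ of orders $2$ to $k+2$ are bounded. Every conditional now involves the whole dataset.

Let $Z$ be the design matrix. If $d\le cn$, then
$$\mathrm{pr}\{(n/2)I\preceq Z^{\mathrm T}Z\preceq2nI\}\ge1-2e^{-cn}\tag{4}$$
(Vershynin, 2018, Theorem 4.6.1). Conditions 1 and 2 hold for all datasets because $z_{ij}^2=1$, and (2) holds on the event in (4) with bounded $\kappa$. Theorems 2 and 3 therefore apply, the latter with $b$ as in Section 4.2. One scalar per component recovers the posterior whenever $d=o(n)$.

The next result shows that the dependence of the summaries on $\theta_{-j}$ is essential.

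**Theorem 4.** *Consider (3) with standard normal errors. There are absolute constants $c,C>0$ such that, if $Cn^{1/2}\le d\le cn$, every family $\mathcal Q$ of at most $e^{cd^2}$ distributions satisfies*
$$\mathrm{pr}\Big(\min_{Q\in\mathcal Q}\|Q-\pi_x\|_{TV}\le1/4\Big)\le4e^{-cn}.$$

A method that sees the data only through a fixed summary of $r$ bits has at most $2^r$ possible output laws, so it needs $r\ge cd^2$. This applies to vanilla and sequential ABC, to synthetic likelihood, to neural methods with a summary layer, and to ABC-Gibbs with summaries free of $\theta_{-j}$. For related work on the information rates of summaries, see Bansal et al. (2026).

## 7. Discussion

Incompatible conditionals do not prevent ABC-Gibbs from being a valid approximation to the posterior in high dimension. The error is governed by $d$ one-dimensional losses of information, and it is their sum that must be small. In practice, this suggests learning $s_j$ by regressing $\theta_j$ on the data *and on the other parameters*.

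The results have limits. The statements about stationary laws are proved for the random scan only. Conditions 1 and 2 are uniform in the data and exclude many simulators of interest. The cost in Section 4 does not include learning the summaries, which depends on the model and on the regression method. Finally, we have proved polynomial cost and sharpness of the rate only for $k=1$.

## 8. Supplementary material: proofs

### 8.1. Generalities on the Kullback–Leibler divergence

Write $J(p,\tilde p)=\mathrm{KL}(p\,\|\,\tilde p)+\mathrm{KL}(\tilde p\,\|\,p)$. For a random variable $Y$, let
$$\|Y\|_\psi=\inf\{a>0:Ee^{|Y|/a}\le2\}.$$
This is a norm, it dominates $E|Y|$, and conditional expectation does not increase it.

We also use a standard fact on strongly log-concave laws. Under a density $e^{-U}$ with $\nabla^2U\succeq\lambda I$, each centred coordinate is sub-Gaussian with variance proxy $1/\lambda$.

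The first lemma passes from the conditionals to the joint law. Its chain rule step also appears in Lin et al. (2026). The use of an exponential moment to change measure follows an argument of Yang & Wibisono (2022) for Langevin algorithms.

**Lemma 1.** *Let $q_j(\cdot\mid x,\theta_{-j})$ be any positive densities, and let $\mu_T$ be the law of the associated random-scan chain after $T$ steps. Put $F_j=\mathrm{KL}(q_j\,\|\,p_j)$, $F=\sum_jF_j$ and $\Delta=\|\mathbf 1_GF\|_\psi$. If Condition 3 holds and $2\kappa\Delta\le1$, then*
$$E\{\mathbf 1_G\mathrm{KL}(\mu_T\,\|\,\pi_x)\}\le e^{-T/(2\kappa d)}E\{\mathbf 1_G\mathrm{KL}(\mu_0\,\|\,\pi_x)\}+2\kappa\Delta.$$
*For almost every $x\in G$, there is a unique stationary law $\nu$, to which the chain converges in total variation from any initial density. It satisfies $E\{\mathbf 1_G\mathrm{KL}(\nu\,\|\,\pi_x)\}\le2\kappa\Delta$.*

*Proof.* Let $\Lambda(x)=\log\int\exp(2\kappa\mathbf 1_GF)\,d\pi_x$. Two applications of Jensen's inequality give
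$$E\Lambda\le\log E\exp(2\kappa\mathbf 1_GF)\le2\kappa\Delta\log2.$$
Fix $x\in G$ with $\Lambda(x)<\infty$, and put $K_t=\mathrm{KL}(\mu_t\,\|\,\pi_x)$. By convexity, the chain rule and Condition 3,
$$K_{t+1}\le\frac1d\sum_j\Big\{\mathrm{KL}(\mu_{t,-j}\,\|\,\pi_{x,-j})+\int F_j\,d\mu_t\Big\}\le\Big(1-\frac1{\kappa d}\Big)K_t+\frac1d\int F\,d\mu_t.$$
The Donsker–Varadhan inequality gives $2\kappa\int F\,d\mu_t\le K_t+\Lambda$. Hence
$$K_{t+1}\le\Big(1-\frac1{2\kappa d}\Big)K_t+\frac\Lambda{2\kappa d},$$
so that $K_T\le e^{-T/(2\kappa d)}K_0+\Lambda$. This proves the first claim.

Now take $\mu_0=\pi_x$. The averages $T^{-1}\sum_{t<T}\mu_t$ have divergence at most $\Lambda$ from $\pi_x$, so their densities are uniformly integrable. A subsequence therefore converges to some $\nu$ against all bounded measurable functions. One step of the chain changes the $T$th average by at most $1/T$ in total variation, so $\nu$ is stationary. Lower semicontinuity gives $\mathrm{KL}(\nu\,\|\,\pi_x)\le\Lambda$.

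For every $t\ge d$, the $t$-step kernel dominates a kernel with a positive density. The chain is thus irreducible and aperiodic, and $\nu$ is equivalent to Lebesgue measure. Such a chain has only one stationary law, and converges to it from almost every point (Tierney, 1994, Theorem 1). ∎

The second lemma shows that matching moments removes the polynomial part of a log density ratio. It is close in spirit to the information projection bounds of Barron & Sheu (1991).

**Lemma 2.** *Let $p$ and $\tilde p$ be positive densities with $\log(\tilde p/p)=P+R$, where $P$ and $R$ are integrable under both. Then*
$$J(p,\tilde p)\le2\Big|\int P(\tilde p-p)\Big|+\frac12\int R^2(p+\tilde p).$$

*Proof.* We have $J=\int(P+R)(\tilde p-p)<\infty$. The inequality $(u-v)\log(u/v)\ge2(u-v)^2/(u+v)$ gives $\int(\tilde p-p)^2/(p+\tilde p)\le J/2$. By the Cauchy–Schwarz inequality,
$$\int R(\tilde p-p)\le\Big\{\frac J2\int R^2(p+\tilde p)\Big\}^{1/2}\le\frac J2+\frac14\int R^2(p+\tilde p).$$
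Rearranging proves the claim. ∎

The third lemma shows that the selected pseudo-data are typical of the prior predictive. The argument is that of Stone (1977).

**Lemma 3.** *Fix $j$ and draw $(\theta,x)$ from the prior predictive. Select $(\tilde\theta_j,\tilde x)$ either as in Algorithm 1, with a summary in $\mathbb R^k$, or as in Algorithm 2, with any scalar summary. Given $x$, $\theta_{-j}$, all the pseudo-data and the selection, $\tilde\theta_j$ has density $p_j(\cdot\mid\tilde x,\theta_{-j})$. Moreover, for every function $\phi$,*
$$\|\phi(\tilde x,\theta_{-j})\|_\psi\le C\|\phi(x,\theta_{-j})\|_\psi.$$

*Proof.* The first claim holds because the selection depends on the simulated pairs only through their pseudo-data.

Condition on $\theta_{-j}$. Then $x$ and the simulated datasets are independent with a common law $M$. We show that the law of $\tilde x$ is at most $AM$, where $A=\max(3,2^k)$. This suffices, because $e^{y/A}-1\le(e^y-1)/A$ for $y\ge0$.

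For Algorithm 1 with $\varepsilon=0$, the law of $\tilde x$ is $M$. For $\varepsilon>0$, let $\sigma$ be the law of the summary and $D(s)$ the closed cube with centre $s$ and half-side $\varepsilon$. At a dataset with summary $\tilde s$, the density of $\tilde x$ with respect to $M$ is
$$\int_{D(\tilde s)}\frac{\sigma(ds)}{\sigma\{D(s)\}}.$$
Cover $D(\tilde s)$ with $2^k$ cubes of side $\varepsilon$. Each of them is contained in $D(s)$ for all its points $s$, so it contributes at most one.

For Algorithm 2, label $x$ as $x^0$ and the table as $x^1,\dots,x^N$. Let $w_{lr}$ be the probability that $x^r$ is chosen as the neighbour of $x^l$ among the other $N$ datasets. For $\phi\ge0$, exchangeability gives
$$E\phi(\tilde x)=\sum_{l\ge1}E\{w_{0l}\phi(x^l)\}=E\Big\{\phi(x^0)\sum_{l\ge1}w_{l0}\Big\}.$$
The datasets with the same summary as $x^0$ contribute at most one in total to the last sum. At most one dataset with a larger summary, and one with a smaller summary, can have $x^0$ as a nearest neighbour. The sum is thus at most three. ∎

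### 8.2. Proof of Theorem 1

Only necessity requires a proof. Let $\Pi$ be the prior predictive law of $(\theta,x)$, and let $\Pi_j$ be the law obtained from it by one ABC update of $\theta_j$. Thus $d\Pi_j/d\Pi=q_j/p_j$.

The laws $\Pi$ and $\Pi_j$ have the same marginal for $(\theta_{-j},x)$. They also have the same marginal for $(\theta,s_j)$, because $q_j$ is the conditional density of $\theta_j$ given $(\theta_{-j},s_j)$ under $\Pi$. Define
$$\iota=\log\frac{\pi(\theta\mid x)}{\pi(\theta)},\qquad a_j=\log\frac{q_j(\theta_j\mid x,\theta_{-j})}{\pi(\theta_j\mid\theta_{-j})},\qquad b_j=\log\frac{\pi(\theta_{-j}\mid x)}{\pi(\theta_{-j})},$$
so that $\log(q_j/p_j)=a_j+b_j-\iota$.

These three functions are log likelihood ratios. Their means under $\Pi$ are the mutual informations $I(\theta;x)$, $I(\theta_j;s_j\mid\theta_{-j})$ and $I(\theta_{-j};x)$, and the last two are at most the first. All three functions are therefore $\Pi$-integrable.

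Stationarity of $\pi_x$ for almost every $x$ means that $d^{-1}\sum_j\Pi_j=\Pi$. In particular, $\Pi_j\le d\,\Pi$, so the three functions are also $\Pi_j$-integrable. Now $a_j$ is a function of $(\theta,s_j)$ and $b_j$ is a function of $(\theta_{-j},x)$, so each has the same integral under $\Pi$ and $\Pi_j$. Hence
$$J(\Pi,\Pi_j)=\int(a_j+b_j-\iota)\,d(\Pi_j-\Pi)=\int\iota\,d(\Pi-\Pi_j).$$
The right-hand sides sum to zero over $j$, and the left-hand sides are nonnegative. Thus $\Pi_j=\Pi$ for every $j$, that is, $q_j=p_j$ almost surely. ∎

### 8.3. Proof of Theorem 2

If the likelihood does not depend on $\theta_j$, then $q_j=p_j$. Fix any other $j$, and omit $j$ and $\theta_{-j}$ from the notation where possible. Put
$$\ell(t;x)=\log f(x\mid t,\theta_{-j}),\qquad\gamma(t)=E\{\ell^{(k+1)}(t;x)\mid\theta=(t,\theta_{-j})\},$$
$$W=\ell^{(k+1)}(m;x)-\gamma(m),$$
where derivatives are taken in $t$. A tilde denotes the same quantity computed from the selected pseudo-data $\tilde x$.

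*Step 1: fluctuations of the first unmatched derivative.* The bound on second derivatives gives
$$\{f_i(x_i\mid t)f_i(x_i\mid u)\}^{1/2}\ge f_i\{x_i\mid(t+u)/2\}\,e^{-B(t-u)^2/8}.$$
The Hellinger affinity between $f_i(\cdot\mid t)$ and $f_i(\cdot\mid u)$ is thus at least $e^{-B(t-u)^2/8}$, and their total variation distance is at most $B^{1/2}|t-u|/2$. With the bounds on the derivatives of orders $k+1$ and $k+2$, this yields
$$|\gamma(t)-\gamma(u)|\le Cn\min(1,|t-u|).\tag{5}$$

Let $V=\ell^{(k+1)}(\theta_j;x)-\gamma(\theta_j)$. Given $\theta$, this is a sum of $n$ independent centred terms bounded by $2B$. Hoeffding's inequality gives $\|V^2\|_\psi\le Cn$.

By (5) and Condition 1, $|W|\le|V|+Cn|\theta_j-m|$. Square this inequality and take expectations given $(x,\theta_{-j})$, of which $W$ is a function. Condition 2 gives $W^2\le2E(V^2\mid x,\theta_{-j})+Cn$. Together with Lemma 3,
$$\|W^2\|_\psi+\|\tilde W^2\|_\psi\le Cn.\tag{6}$$

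*Step 2: two datasets with matching summaries.* Let $p$ and $\tilde p$ be the full conditionals given $x$ and $\tilde x$. The prior cancels in $g=\log(\tilde p/p)$, which equals $\ell(\cdot;\tilde x)-\ell(\cdot;x)$ up to a constant. Let $P$ be the Taylor polynomial of degree $k$ of $g$ at $m$, and let $R=g-P$.

Since $|\tilde m-m|\le\varepsilon\le n^{-k-1}$, Condition 1 and (5) give $|g^{(k+1)}(m)|\le|W|+|\tilde W|+C$. Therefore
$$|R(t)|\le(|W|+|\tilde W|+C)\,|t-m|^{k+1}+2nB\,|t-m|^{k+2}.$$
By Condition 2, the absolute moments about $m$ of order $r\le2k+4$ are at most $Cn^{-r/2}$ under both $p$ and $\tilde p$. Hence
$$\int R^2(p+\tilde p)\le C\,\frac{W^2+\tilde W^2+n}{n^{k+1}}.$$

If $\varepsilon=0$, the two densities share their first $k$ moments, so $\int P(\tilde p-p)=0$.

If $\varepsilon>0$, their first $k$ moments about $m$ differ by at most $C\varepsilon$. The coefficients of $P$ of degrees $2$ to $k$ are at most $Cn$ in absolute value. For the linear coefficient, the additional assumptions give $|(\log p)''|\le Cn$ on $\mathbb R$. Since $\int(\log p)'\,p=0$, it follows that $|(\log p)'(m)|\le Cn^{1/2}$. The same holds for $\tilde p$ at $\tilde m$, so $|g'(m)|\le Cn$. Thus $|\int P(\tilde p-p)|\le Cn\varepsilon\le Cn^{-k}$.

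In both cases, Lemma 2 and (6) give $\|J(p,\tilde p)\|_\psi\le Cn^{-k}$.

*Step 3: conclusion.* By Lemma 3, $q_j=E(\tilde p\mid x,\theta_{-j})$. As $J$ is convex in each argument,
$$\|J(p_j,q_j)\|_\psi\le\big\|E\{J(p,\tilde p)\mid x,\theta_{-j}\}\big\|_\psi\le Cn^{-k}.\tag{7}$$
The triangle inequality gives $\Delta\le Cdn^{-k}$. If $\kappa d\le cn^k$ with $c$ small enough, then $2\kappa\Delta\le1$ and Lemma 1 completes the proof. ∎

### 8.4. Proof of Theorem 3

Keep the notation of Section 8.3, with $k=1$, and let $U=-\log p$ and $L=(n+1)B$. Then $n/B\le U''\le L$, so Condition 2 holds with a larger constant. By (2), Condition 3 holds with $\kappa=2B^2$. The bounds (5) and (6) remain valid. Write $e=s_j-m_j$, so that $\|e^2\|_\psi\le\eta^2$.

*Step 1: a bound on the score.* Taylor's formula gives
$$|U'(t)-U'(m)+\ell''(m;x)(t-m)|\le B|t-m|+nB(t-m)^2/2.$$
Hence $|\int U'w-U'(m)|\le C$ for every density $w$ with mean $m$ and variance at most $B/n$. This applies to $w=p$, for which $\int U'p=0$. For all such $w$, therefore,
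$$|U'(m)|\le C,\qquad\Big|\int U'w\Big|\le C.\tag{8}$$
In particular, the mode of $p$ is within $C/n$ of $m$.

*Step 2: the error of one update.* Let $\bar p(t)=\tilde p(t-m+\tilde m)$, which has mean $m$, and let $u=e-\tilde e$. By Lemma 3, given the pseudo-data and the selection, the new component has density $\bar p(\cdot-u)$. By (8),
$$\mathrm{KL}\{\bar p(\cdot-u)\,\|\,p\}-\mathrm{KL}(\bar p\,\|\,p)=\int\{U(t+u)-U(t)\}\,\bar p(t)\,dt\le C|u|+\frac{Lu^2}2\le C\Big(\frac1n+nu^2\Big).$$

By (5) and the bound on the prior, $g=\log(\bar p/p)$ satisfies
$$|g''(t)|\le|W|+|\tilde W|+Cn\min(1,|m-\tilde m|)+2nB|t-m|+B.$$
Apply Lemma 2 with $P$ the tangent line of $g$ at $m$. The means of $p$ and $\bar p$ agree, so
$$\mathrm{KL}(\bar p\,\|\,p)\le C\Big[\frac{W^2+\tilde W^2}{n^2}+\frac1n+\min\{1,(m-\tilde m)^2\}\Big].$$

Let $\hat x$ be the entry of the same table whose exact conditional mean $\hat m$ is nearest to $m$, with ties broken uniformly, and let $\hat e$ be the error of its summary. Since $\tilde x$ is nearest in terms of $s_j$,
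$$|m-\tilde m|\le|m-\hat m|+2|e|+|\tilde e|+|\hat e|.$$
Lemma 3 applies to both selections, so $\|\tilde e^2\|_\psi+\|\hat e^2\|_\psi\le C\eta^2$. Convexity of the divergence and (6) now give
$$\|\mathbf 1_GF_j\|_\psi\le C\big(n^{-1}+n\eta^2+\|\mathbf 1_GY\|_\psi\big),\qquad Y=E[\min\{1,(m-\hat m)^2\}\mid x,\theta_{-j}].\tag{9}$$

*Step 3: the distance to the table.* If a density $w$ on $\mathbb R$ satisfies $(\log w)''\ge-A$, integrating its Taylor lower bound at $t$ gives
$$w(t)\exp\big[\{(\log w)'(t)\}^2/(2A)\big]\le\{A/(2\pi)\}^{1/2}.$$
Every full conditional is therefore bounded by $Cn^{1/2}$. Also, at any $t$ with $\pi_j(t)\ge b\ge e^{-n}$, we have $|(\log\pi_j)'(t)|\le Cn^{1/2}$.

Fix such a $t$, fix $\theta_{-j}$, and let $y\sim f(\cdot\mid t,\theta_{-j})$. For every $h$,
$$1=\int f(y\mid t+h,\theta_{-j})\,dy\ge E\exp\{h\ell'(t;y)-nBh^2/2\}.$$
Hence $|\ell'(t;y)|\le2(nB)^{1/2}$ with probability at least $1/2$. On this event, strong convexity and (8), both applied to the dataset $y$, give
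$$|m(y)-t|\le(B/n)\big\{|\ell'(t;y)|+|(\log\pi_j)'(t)|+C\big\}\le Cn^{-1/2}.$$

By Bayes' formula, the density of one simulated dataset in the table is
$$\frac{\pi_j(t)f(y\mid t,\theta_{-j})}{p_j(t\mid y,\theta_{-j})}\ge cb\,n^{-1/2}f(y\mid t,\theta_{-j}).$$
Each entry thus has its conditional mean within $Cn^{-1/2}$ of $t$ with probability at least $cbn^{-1/2}$.

Write $\bar\theta_j=E(\theta_j\mid x)$. If $x\in G$ and $|m-\bar\theta_j|\le1$, we may take $t=m$, and
$$Y\le C/n+\exp(-cNbn^{-1/2})\le C/n.$$
If $|m-\bar\theta_j|>1$, then $Y\le1\le(m-\bar\theta_j)^2$. On $G$, therefore,
$$Y\le C/n+E\{(\theta_j-\bar\theta_j)^2\mid x,\theta_{-j}\}.$$
Given $x\in G$, the variable $\theta_j-\bar\theta_j$ is sub-Gaussian with variance proxy $B/n$. It follows that $\|\mathbf 1_GY\|_\psi\le C/n$. By (9), $\Delta\le Cd(n^{-1}+n\eta^2)$, and Lemma 1 completes the proof. ∎

We finally justify the bound on the initial divergence used in Section 4.2. For $x\in G$, the Hessian of $-\log\pi_x$ is at least $(n/B)I$ and has trace at most $dL$. If $\theta^\circ$ is the posterior mode, then
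$$-\log\pi_x(\theta)\le Cd+dL\|\theta-\theta^\circ\|^2/2,\qquad\int\|\theta-\theta^\circ\|^2\,d\pi_x\le Bd/n.$$
For the standard normal prior, the second bound gives $E(\mathbf 1_G\|\theta^\circ\|^2)\le Cd$. The first then gives $E\{\mathbf 1_G\mathrm{KL}(\pi\,\|\,\pi_x)\}\le Cnd^2$.

### 8.5. Proof of Proposition 1

The posterior is a product of laws $\mathcal N(m_j,1/H_j)$, with $H_j=1+\sum_iv_{ij}$ between $n+1$ and $2n+1$. Conditions 1–3 follow directly. By independence, $q_j$ is the law of $\theta_j$ given $m_j$, and $\nu_0=\prod_jq_j$.

Fix $j$ and write $h^2(p,q)=1-\int(pq)^{1/2}$. Given $m$, the datasets $x$ and $\tilde x$ of group $j$ are independent and identically distributed. The triangle inequality for $h$ gives $Eh^2(p,\tilde p)\le4Eh^2(p,q)$. For two normal laws with the same mean,
$$h^2(p,\tilde p)=1-\Big\{1-\Big(\frac{H-\tilde H}{H+\tilde H}\Big)^2\Big\}^{1/4}\ge\frac{(H-\tilde H)^2}{144n^2}.$$

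Given $H$, the variable $m$ has law $\mathcal N(0,1-1/H)$. On $[-1,1]$, its density lies between two positive absolute constants. The joint law of $(H,\tilde H)$ is therefore at least $c$ times the product of its marginals. Since $\mathrm{var}(H)=n/4$, we obtain $E(H-\tilde H)^2\ge cn$, and so $Eh^2(p,q)\ge c/n$.

The first claim follows from $\mathrm{KL}\ge2h^2$ and additivity over the groups. The second follows from $1-\|\nu_0-\pi_x\|_{TV}\le\prod_j\{1-h^2(p_j,q_j)\}$ and the independence of the factors. ∎

### 8.6. Proof of Theorem 4

The posterior is normal with precision $A=I+Z^{\mathrm T}Z$. Let $\mathcal E$ be the event in (4). Fix $Q\in\mathcal Q$, and let $\mathcal E_Q$ be the set of $x\in\mathcal E$ with $\|Q-\pi_x\|_{TV}\le1/4$. If this set is not empty, fix a point $x_0$ in it, with precision $A_0$.

For $x\in\mathcal E_Q$, we have $\|\pi_x-\pi_{x_0}\|_{TV}\le1/2$, so the Hellinger affinity of these two laws is at least $1/2$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A_0^{-1/2}AA_0^{-1/2}$. Whatever the means, the affinity is at most
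$$\prod_r\Big\{1+\frac{(\lambda_r-1)^2}{4\lambda_r}\Big\}^{-1/4}.$$
Thus $\sum_r(\lambda_r-1)^2/\lambda_r\le60$. This gives $\lambda_r\le62$ and $\sum_r(\lambda_r-1)^2\le61^2$. As $A_0\preceq3nI$, the Frobenius norm satisfies
$$\|A-A_0\|_F\le183n.\tag{10}$$

We use the following small-ball inequality (Rudelson & Vershynin, 2013, Corollary 2.4). If $\zeta$ is a vector of independent uniform signs, then for every matrix $\Gamma$ and vector $w$,
$$\mathrm{pr}\big(\|\Gamma\zeta-w\|<\|\Gamma\|_F/2\big)\le2\exp\big(-c\|\Gamma\|_F^2/\|\Gamma\|_{\mathrm{op}}^2\big).$$

Split $Z=(Z_1,Z_2)$ into $d_1=\lfloor d/2\rfloor$ and $d_2=d-d_1$ columns. Condition on $Z_1$, and assume that $\|Z_1\|_{\mathrm{op}}^2\le2n$, as is the case on $\mathcal E$. The off-diagonal block $Z_1^{\mathrm T}Z_2$ of $A$ is the image of the signs in $Z_2$ under a linear map $\Gamma$ with
$$\|\Gamma\|_F^2=nd_1d_2\ge nd^2/5,\qquad\|\Gamma\|_{\mathrm{op}}^2\le2n.$$
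If $d\ge Cn^{1/2}$ with $C$ large enough, then $183n<\|\Gamma\|_F/2$. By (10), $\mathrm{pr}(\mathcal E_Q)\le2e^{-c_1d^2}$ for an absolute constant $c_1>0$.

If $\mathcal Q$ has at most $e^{c_1d^2/2}$ members, the probability in the theorem is at most
$$2e^{-c_1d^2/2}+\mathrm{pr}(\mathcal E^c)\le4e^{-cn}.\qquad∎$$

## References

Ascolani, F., Lavenant, H. & Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Bansal, V., Sharma Poudel, P. & Scott, J. G. (2026). Intrinsic information rates of summaries in simulation-based inference. arXiv:2610.34703.

Barron, A. R. & Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Annals of Statistics* **19**, 1347–1369.

Beaumont, M. A., Zhang, W. & Balding, D. J. (2002). Approximate Bayesian computation in population genetics. *Genetics* **162**, 2025–2035.

Clarté, G., Robert, C. P., Ryder, R. J. & Stoehr, J. (2021). Componentwise approximate Bayesian computation via Gibbs-like steps. *Biometrika* **108**, 591–607. arXiv:1905.13599.

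Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics* **3**, 1189–1242.

Fearnhead, P. & Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. *Journal of the Royal Statistical Society, Series B* **74**, 419–474.

Fisher, R. A. (1925). Theory of statistical estimation. *Proceedings of the Cambridge Philosophical Society* **22**, 700–725.

Frazier, D. T., Martin, G. M., Robert, C. P. & Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* **105**, 593–607.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv:2306.07262.

Kolassa, J. E. (1999). Convergence and accuracy of Gibbs sampling for conditional distributions in generalized linear models. *Annals of Statistics* **27**, 129–142.

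Kousathanas, A., Leuenberger, C., Helfer, J., Quinodoz, M., Foll, M. & Wegmann, D. (2016). Likelihood-free inference in high-dimensional models. *Genetics* **203**, 893–904.

Li, W. & Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika* **105**, 285–299.

Lin, N., Smith, A. & Zhao, Y. Q. (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

Rodrigues, G. S., Nott, D. J. & Sisson, S. A. (2020). Likelihood-free approximate Gibbs sampling. *Statistics and Computing* **30**, 1057–1073.

Rudelson, M. & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* **5**, 595–620.

Takabatake, K. & Akaho, S. (2021). Reconsidering dependency networks from an information geometry perspective. arXiv:2107.00871.

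Tavaré, S., Balding, D. J., Griffiths, R. C. & Donnelly, P. (1997). Inferring coalescence times from DNA sequence data. *Genetics* **145**, 505–518.

Tierney, L. (1994). Markov chains for exploring posterior distributions. *Annals of Statistics* **22**, 1701–1728.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

Yang, K. Y. & Wibisono, A. (2022). Convergence of the inexact Langevin algorithm and score-based generative models in KL divergence. arXiv:2211.01512.
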